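# Beating a Random Assignment in Noncommutative MAX-3-CUT and Other Ternary Problems: the Threshold Is 3/8

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noncommutative version of a constraint satisfaction problem, each variable is assigned a projective measurement of arbitrary finite dimension. For MAX CUT, a theorem of Tsirelson says that the resulting optimum equals the value of the semidefinite relaxation. With three labels the optimum is uncomputable.

We determine how well the *advantage* of this optimum over a uniformly random assignment can be approximated. For all problems with three labels and two variables per constraint, we give a polynomial-time $(\frac38-\epsilon)$-approximation algorithm. We then show that no algorithm, whatever its running time, has a guarantee above $\frac38$, even for MAX-3-CUT with nonnegative weights. Thus $\frac38$ is also the threshold for noncommutative MAX-3-DICUT and MAX 2-LIN-MOD-3. For the advantage in noncommutative MAX-$k$-CUT, the threshold is $\frac1{k-1}$ for even $k\ge4$, and we locate it within a factor of $\cos^2\frac{\pi}{2k}$ for odd $k\ge5$.

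For the optimum of noncommutative MAX-3-CUT itself, we improve the guarantee of $0.864$ of Culf, Mousavi, and Spirig to $\frac78-\epsilon$. We do not prove a matching negative result for this last guarantee.

## 1 Introduction

Goemans and Williamson [11] represented ternary decisions by cube roots of unity, and relaxed these to unit vectors in complex space. This gave approximation algorithms for MAX-3-CUT, MAX-3-DICUT, and MAX 2-LIN-MOD-3. Their guarantee of $0.836008$ for MAX-3-CUT is also that of the algorithm of Frieze and Jerrum [10], and Heilman [15] has recently proved a matching Unique Games hardness result.

Between roots of unity and unit vectors lies a third kind of solution, in which each variable is a unitary matrix $X$ with $X^3=I$, and products are replaced by normalized traces. The best value over all dimensions is the *noncommutative* optimum [8]. In the language of nonlocal games, it is the synchronous quantum value.

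For square roots of unity, Tsirelson [24] proved that every vector solution can be realized by matrices, so noncommutative MAX CUT can be solved in polynomial time to any accuracy. For cube roots of unity, the theorem MIP\*=RE [17] and a reduction of Ji [16] imply that the optimum cannot be computed at all. We ask how much of Tsirelson's theorem remains true for three labels, and whether any algorithm can do better than semidefinite programming.

We answer both questions for the *advantage*, the amount by which the optimum exceeds the value of a uniformly random assignment [14]. This is a demanding measure. For ordinary MAX CUT it can be approximated within a factor of $\Omega(1/\log n)$ [4], but every constant factor is Unique Games hard [20].

Our first result is a version of Tsirelson's theorem for three labels. Take any solution of the semidefinite relaxation, and mix its pairwise distributions with the uniform distribution in proportions $\frac38$ and $\frac58$. We show that the mixture is realized by random finite-dimensional measurements. This gives a polynomial-time $(\frac38-\epsilon)$-approximation of the noncommutative advantage for every problem with three labels and two variables per constraint. The equations $x_u+x_v\equiv c \pmod 3$, which [11] excludes, are covered as well.

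Our second result is that any guarantee above $\frac38$ would decide the halting problem, even for MAX-3-CUT. No conjecture is needed. For the advantage in the noncommutative versions of all three problems of [11], complex semidefinite programming is therefore optimal among all algorithms. It also follows that infinite-dimensional tracial assignments can improve on the advantage of matrices by a factor arbitrarily close to $\frac83$, and by no more.

The same reduction gives the exact threshold $\frac1{k-1}$ for the advantage in noncommutative MAX-$k$-CUT when $k\ge4$ is even. For odd $k\ge5$ our two bounds differ by a factor of $\cos^2\frac\pi{2k}$. Finally, a different rounding gives a $(\frac78-\epsilon)$-approximation of the optimum of noncommutative MAX-3-CUT.

The closest earlier algorithm is that of Culf, Mousavi, and Spirig [8], with a guarantee of $0.864$ for this optimum. Mousavi and Spirig [21, Section 1.6] suggested that it might be optimal, and our last result shows that it is not. On the negative side, Culf and Mastel [6] proved undecidability with some constant gap for 3-coloring, and Cleve, Culf, and Taller [5] did so for general games with binary answers. Assuming a quantum Unique Games Conjecture, [21] gives a sharp threshold for a different value of MAX CUT, in which adjacent variables must commute. For the noncommutative value, unique games are not available as a source of hardness, because Kempe, Regev, and Toner [18] showed that they are easy. We know of no published result in which unconditional undecidability matches a nontrivial guarantee for a two-variable constraint problem.

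Several ingredients are borrowed. Our reduction imposes linear constraints on Khot's smooth label cover [19], following Guruswami, Raghavendra, Saket, and Wu [13] and Briët, Regev, and Saket [3]. Quantum smooth label cover was shown to be undecidable in [7]. Penalizing the nonlinear part of a long code, and copying variables to remove the diagonal, are ideas from classical quadratic programming [2, 20]. The operator long code is due to O'Donnell and Yuen (see [21]). The constant $\frac38$ comes from two new ingredients: a rounding scheme built on the orthocenter of a triangle, and a trace inequality for averages of projective measurements.

Section 2 fixes notation, and Section 3 defines the problems and their relaxations. Section 4 gives the algorithms, and Section 5 proves undecidability. Section 6 deals with numerical accuracy, and Section 7 with extensions and open questions.

## 2 Preliminaries

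We write $\tau$ for the trace on $d\times d$ complex matrices, normalized so that $\tau(I)=1$. The operator norm is $\|X\|$, and $\|X\|_2^2=\tau(X^*X)$. We put $[X,Y]=XY-YX$ and $\omega=e^{2\pi i/3}$. We often use the fact that $\tau(AB)\ge0$ when $A,B\succeq0$.

A *measurement* is a family of orthogonal projections that sum to $I$. The measurements $(P_0,P_1,P_2)$ correspond to the unitaries $X=\sum_j\omega^jP_j$ with $X^3=I$. Labels in $\mathbb Z_k$ are always read modulo $k$.

As in [24], anticommuting matrices give a real-linear map $\gamma$ from $\mathbb R^N$ to Hermitian matrices of size $2^{\lceil N/2\rceil}$ such that
$$\gamma(y)^2=|y|^2I,\qquad \tau(\gamma(y))=0,\qquad \tau(\gamma(y)\gamma(y'))=\langle y,y'\rangle. \tag{1}$$
For a unit vector $y$, the two matrices $(I\pm\gamma(y))/2$ form a measurement. We apply $\gamma$ to $\mathbb C^n$ by regarding it as $\mathbb R^{2n}$, with inner product $\operatorname{Re}\langle y,y'\rangle$.

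An *$\alpha$-approximation* of a quantity $Q\ge0$ is a number in $[\alpha Q,Q]$.

## 3 Formulating the Noncommutative Problems

An instance with $k$ labels consists of $n$ variables and rational payoffs $\phi_{uv}:\mathbb Z_k^2\to\mathbb Q$ for pairs of *distinct* variables. An *assignment* chooses a dimension $d$ and a measurement $(P^u_j)_{j\in\mathbb Z_k}$ for every variable $u$. Its value is
$$\sum_{u,v}\sum_{j,l}\phi_{uv}(j,l)\,\tau(P^u_jP^v_l). \tag{2}$$
Ordinary assignments are the case $d=1$. Let $OPT$ be the supremum of (2), and let $RAND$ be the expected value of independent uniform labels. The *advantage* is
$$ADV=OPT-RAND.$$

In MAX-$k$-CUT, an edge earns its nonnegative weight when $j\ne l$. In MAX-3-DICUT, an arc does so when $l-j\equiv1$. In MAX 2-LIN-MOD-3, the constraints are $j-l\equiv c$ and $j-l\not\equiv c$. MAX-3-CUT is a special case of both of these problems, since an edge is an inequation and is also equivalent to two opposite arcs.

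For three labels we use the standard relaxation with three vectors per variable (compare [1]). Its unknowns are real vectors $z_0$ and $z^u_j$ with
$$|z_0|=1,\qquad \sum_jz^u_j=z_0,\qquad \langle z^u_j,z^u_l\rangle=0\quad(j\ne l). \tag{3}$$
The objective is (2) with $\langle z^u_j,z^v_l\rangle$ in place of $\tau(P^u_jP^v_l)$. We call its optimum $SDP$. Taking $z_0=I$ and $z^u_j=P^u_j$ shows that $OPT\le SDP$.

For MAX 2-LIN-MOD-3 one may solve the complex program of [11] instead. It is a relaxation of (2), because the unitaries $X_u=\sum_j\omega^jP^u_j$ are feasible unit vectors. A complex solution $(y_u)$ gives a solution of (3) of the same value: take $z_0$ orthogonal to $\mathbb C^n$ and put $z^u_j=\frac13z_0+\frac{\sqrt2}3\omega^{-j}y_u$.

For MAX-$k$-CUT we also use the relaxation of [10]. It has real unit vectors $y_u$ with $\langle y_u,y_v\rangle\ge-\frac1{k-1}$, and an edge contributes its weight times
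$$\Big(1-\frac1k\Big)\big(1-\langle y_u,y_v\rangle\big). \tag{4}$$
This too is a relaxation of (2), as the vectors $y_u=\sqrt{k/(k-1)}\,(P^u_j-I/k)_{j\in\mathbb Z_k}$ show.

## 4 The Algorithms and their Analysis

### 4.1 The algorithm for three labels

We solve (3) and then treat each variable independently, so we omit the superscript $u$. Let $\mu_j=|z_j|^2=\langle z_j,z_0\rangle$. These numbers form a probability distribution. Put
$$p_j=\frac38\mu_j+\frac5{24},\qquad r_j=\sqrt{\frac38}\,(z_j-\mu_jz_0)+\frac{\sqrt{15}}8\Big(\mu_j-\frac13\Big)z_0.$$
Then $\sum_jp_j=1$ and $\sum_jr_j=0$. Hence there is a triangle with vertices $e_0,e_1,e_2$ such that $r_j=e_{j+1}-e_{j-1}$. We show below that we can arrange
$$|e_{j+1}|+|e_{j-1}|\le p_j\qquad(j=0,1,2) \tag{5}$$
by translating either the orthocenter or a vertex of this triangle to the origin.

The variable now receives one of six measurements.

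- For each $m$, with probability $2|e_m|$, we set $P_{m\mp1}=\frac12\big(I\pm\gamma(e_m/|e_m|)\big)$ and $P_m=0$.
- For each $j$, with probability $p_j-|e_{j+1}|-|e_{j-1}|$, we set $P_j=I$.

The six probabilities are nonnegative by (5), and they sum to 1. For a solution of the complex program, the triangle is equilateral and each measurement of the first kind has probability $\frac13$. In the terminology of [22], the procedure simulates a generalized measurement by projective ones.

### 4.2 The analysis

**Theorem 1** *For every solution of (3), all $u\ne v$, and all $j,l$, the measurements chosen above satisfy*
$$\mathbb E\,\tau(P^u_jP^v_l)=\frac38\langle z^u_j,z^v_l\rangle+\frac58\cdot\frac19.$$

The expected value of the assignment obtained from an optimal solution is therefore $RAND+\frac38(SDP-RAND)$. With the remarks of Section 6, this gives the performance guarantee.

**Theorem 2** *Every instance with three labels satisfies*
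$$\tfrac38(SDP-RAND)\le ADV\le SDP-RAND.$$
*For every $\epsilon>0$, a $(\frac38-\epsilon)$-approximation of $ADV$ can be computed in polynomial time.*

To prove Theorem 1 we need a fact from plane geometry.

**Lemma 3** *Let $c_0,c_1,c_2\in(-1,1)$ have sum $\frac32$. Let $E_0,E_1,E_2$ be points with $|E_{j+1}-E_{j-1}|^2=1-c_j^2$. Then there is a point $O$ such that*
$$|O-E_{j+1}|+|O-E_{j-1}|\le\tfrac32-c_j\qquad(j=0,1,2).$$

**Proof:** Let $s_j=\sqrt{1-c_j^2}$, and assume that $c_0$ is the smallest of the $c_j$. Then $c_1,c_2>0$.

If $c_1^2+c_2^2\ge1$, take $O=E_0$. The inequality for $j=0$ holds because $s_1\le c_2$ and $s_2\le c_1$. The other two hold because $s_j+c_j\le\sqrt2$.

Otherwise $c_1+c_2<\sqrt2$, so $c_0>0$ and $s_0$ is the longest side. Since $s_1^2+s_2^2>1>s_0^2$, the triangle is acute. Let $\theta_j$ be its angles, $D$ the diameter of its circumcircle, and $O$ its orthocenter. Then $s_j=D\sin\theta_j$ and $|O-E_j|=D\cos\theta_j$.

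If $D>1$, then $\cos\theta_j>c_j$ for all $j$. This is impossible, since the cosines of the angles of a triangle sum to at most $\frac32$. Hence $D\le1$, and $|O-E_j|=\sqrt{D^2-s_j^2}\le c_j$. Adding these bounds in pairs proves the lemma. △

**Proof of Theorem 1:** Put $c_j=\frac32-3p_j=(7-9\mu_j)/8$. These numbers lie in $[-\frac14,\frac78]$ and sum to $\frac32$. Also
$$9|r_j|^2=\frac{27}8\mu_j(1-\mu_j)+\frac{15}{64}(3\mu_j-1)^2=1-c_j^2.$$
Lemma 3, applied to the points $3e_j$, gives (5).

By the linearity of $\gamma$,
$$\mathbb EP_j=p_jI+\gamma(e_{j+1})-\gamma(e_{j-1})=p_jI+\gamma(r_j).$$
Write $b=\mu^u_j-\frac13$ and $b'=\mu^v_l-\frac13$. The choices at $u$ and $v$ are independent, so (1) gives
$$\begin{aligned}
\mathbb E\,\tau(P^u_jP^v_l)&=p^u_jp^v_l+\langle r^u_j,r^v_l\rangle\\
&=\Big(\frac13+\frac{3b}8\Big)\Big(\frac13+\frac{3b'}8\Big)+\frac38\Big[\langle z^u_j,z^v_l\rangle-\Big(\frac13+b\Big)\Big(\frac13+b'\Big)\Big]+\frac{15}{64}bb'\\
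&=\frac38\langle z^u_j,z^v_l\rangle+\frac5{72}.
\end{aligned}$$
△

### 4.3 Two algorithms for cut problems

**Theorem 4** *Let $\alpha_k=\frac1{k-1}$ for even $k$, and $\alpha_k=\frac1{k-1}\cos^2\frac\pi{2k}$ for odd $k$. For MAX-$k$-CUT, an $(\alpha_k-\epsilon)$-approximation of $ADV$ can be computed in polynomial time.*

**Proof:** Solve the relaxation (4), and let $\xi=e^{2\pi i\lfloor k/2\rfloor/k}$. Each vertex $u$ independently picks a uniform $s\in\mathbb Z_k$. It gives label $s$ the projection $\frac12(I+\gamma(\xi^sy_u))$, and label $s+1$ the complementary projection. Then
$$\mathbb EP^u_j=\frac Ik+\frac1{2k}\gamma\big((\xi^j-\xi^{j-1})y_u\big).$$
An edge therefore earns the fraction $1-\frac1k-\frac{|1-\xi|^2}{4k}\langle y_u,y_v\rangle$ of its weight in expectation. Its excess over $1-\frac1k$ is that of (4) multiplied by $\frac{|1-\xi|^2}{4(k-1)}=\alpha_k$. △

To approximate $OPT$ itself, a nonlinear rounding is better. The algorithm of [8] combines anticommuting matrices with a random unitary. We use a cyclic shift instead, which makes the resulting unitary have order six.

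**Theorem 5** *For MAX-3-CUT, a $(\frac78-\epsilon)$-approximation of $OPT$ can be computed in polynomial time.*

**Proof:** Solve (4) with $k=3$. On a threefold tensor product, let $\gamma_m(y)$ be $\gamma(y)$ acting on factor $m$. Let $S$ be the cyclic shift of the factors, so that $S\gamma_m(y)S^{-1}=\gamma_{m+1}(y)$. Put $U_u=\gamma_1(y_u)S$. Then
$$U_u^2=\gamma_1(y_u)\gamma_2(y_u)S^2,\qquad U_u^3=\gamma_1(y_u)\gamma_2(y_u)\gamma_3(y_u),\qquad U_u^6=I.$$
Define
$$X_u=U_u^{-2}\Big(-\frac12I+\frac{i\sqrt3}2U_u^3\Big)=-\frac12U_u^{-2}+\frac{i\sqrt3}2U_u.$$
This is a product of two commuting unitaries whose cubes are $I$, so $X_u^3=I$.

Let $\rho=\langle y_u,y_v\rangle$. By (1), we have $\tau(U_uU_v^{-1})=\rho$, $\tau(U_u^{-2}U_v^2)=\rho^2$, and $\tau(U_uU_v^2)=\tau(U_vU_u^2)=0$. Hence $\tau(X_uX_v^*)=\frac34\rho+\frac14\rho^2$. The edge earns the fraction
$$\frac23\big(1-\operatorname{Re}\tau(X_uX_v^*)\big)=\frac23(1-\rho)\Big(1+\frac\rho4\Big)$$
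of its weight. Since $\rho\ge-\frac12$, this is at least $\frac78$ times (4). △

## 5 Undecidability beyond the threshold

Put $\beta_3=\frac38$ and $\beta_k=\frac1{k-1}$ for $k\ge4$. Thus $\beta_k=\alpha_k$ when $k=3$ or $k$ is even.

**Theorem 6** *For every $k\ge3$ and $\epsilon>0$ there are a rational $\delta>0$ and an algorithm with the following property. It converts a Turing machine into an instance of MAX-$k$-CUT, with nonnegative rational weights of sum 1, such that*

1. *if the machine halts, then $ADV\ge\delta$;*
2. *otherwise, $ADV\le(\beta_k+\epsilon)\delta$.*

*In particular, no algorithm computes an $\alpha$-approximation of $ADV$ for any $\alpha>\beta_k$.*

Before proving this we derive a consequence. Let $ADV^{\mathrm{tr}}$ be the advantage when the projections may lie in any unital C\*-algebra with a tracial state.

**Corollary 7** *Every instance with three labels has $ADV^{\mathrm{tr}}\le\frac83ADV$. Neither this constant nor the constant $\frac38$ in Theorems 1 and 2 can be improved, even for MAX-3-CUT.*

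**Proof:** Tracial assignments give solutions of (3), so $ADV^{\mathrm{tr}}\le SDP-RAND\le\frac83ADV$.

The synchronous NPA hierarchy [23] gives computable upper bounds that converge to $ADV^{\mathrm{tr}}$. The condition $ADV^{\mathrm{tr}}<\delta$ is therefore semidecidable. On the instances of Theorem 6, it fails for every halting machine. It must also fail for some nonhalting machine, since otherwise halting would be decidable. That instance has $SDP-RAND\ge ADV^{\mathrm{tr}}\ge\delta$ and $ADV\le(\frac38+\epsilon)\delta$. △

The proof of Theorem 6 has two parts. We first bound the variance of an average of measurements in terms of its odd moments. We then build a graph on which, unless the machine halts, good assignments have small odd moments.

### 5.1 Averages of measurements

**Lemma 8** *For each $k\ge3$ there is a noncommutative polynomial $f_k$, all of whose monomials have degree 3 or 5, with the following property. If $(I/k+L_j)_{j\in\mathbb Z_k}$ is an average of measurements, then*
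$$\sum_j\tau(L_j^2)\le\Big(1-\frac1k\Big)\beta_k+\operatorname{Re}\tau\big(f_k(L_0,\dots,L_{k-1})\big).$$

For $k\ge4$ we use only the positivity of $I/k+L_j$. For $k=3$, positivity would give $\frac12$ in place of $\frac38$. The next inequality is where projections are used.

**Lemma 9** *Let $(\Pi_0,\Pi_1,\Pi_2)$ be a measurement. Let $G_0,G_1,G_2,Z$ be Hermitian with $\sum_jG_j=0$, and put $Y_j=\frac13(G_{j+1}-G_{j-1})$. Then*
$$\sum_j\tau\Big(\Pi_j\big((G_j-\tfrac14I)^2+i[Y_j,Z]\big)\Big)+\tau(Z^2)\ge0.$$

**Proof:** Write $H^{j,l}=\Pi_jH\Pi_l$. For Hermitian $H$ we have $\|H^{j,l}\|_2=\|H^{l,j}\|_2$ and $\tau(\Pi_jH^2)=\sum_l\|H^{j,l}\|_2^2$. Discard the diagonal blocks and use $G_j+G_{j+1}=-G_{j+2}$. This gives
$$\sum_j\tau\big(\Pi_j(G_j-\tfrac14I)^2\big)\ge\sum_j\big(\|G_j^{j,j+1}\|_2^2+\|G_{j+1}^{j,j+1}\|_2^2\big)\ge\frac12\sum_j\|G_{j+2}^{j,j+1}\|_2^2.$$
Similarly, $\tau(Z^2)\ge2\sum_j\|Z^{j+1,j}\|_2^2$.

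Next, $\tau(\Pi_j\,i[Y_j,Z])=-2\sum_{l\ne j}\operatorname{Im}\tau(Y_j^{j,l}Z^{l,j})$. Combine the terms $(j,j+1)$ and $(j+1,j)$, and use $Y_j-Y_{j+1}=-G_{j+2}$. We obtain
$$\sum_j\tau(\Pi_j\,i[Y_j,Z])=2\sum_j\operatorname{Im}\tau\big(G_{j+2}^{j,j+1}Z^{j+1,j}\big).$$
The lemma follows from Cauchy–Schwarz and $2ab\le\frac12a^2+2b^2$. △

**Proof of Lemma 8:** We have $\sum_jL_j=0$. For $k\ge4$, expand $\tau\big((L_j+I/k)(L_j-I/k)^2\big)\ge0$ and sum over $j$. This gives $\sum_j\tau(L_j^2)\le\frac1k+k\sum_j\tau(L_j^3)$, as required.

For $k=3$, put
$$S=\sum_jL_j^2,\qquad V=\tau(S),\qquad W_j=3L_j^2-S,\qquad Z=-i[L_0,L_1].$$
Then $\sum_jW_j=0$, and $[L_j,L_{j+1}]=iZ$ for every $j$. Apply Lemma 9, with $G_j=L_j-W_j$, to each measurement in the average. The inequality is linear in $\Pi$, so it holds with $I/3+L_j$ in place of $\Pi_j$.

We write $\equiv$ for equality up to the trace of a fixed polynomial with monomials of degrees 3 and 5. Since $L_j^2=(W_j+S)/3$, we have $\sum_j\tau(L_j^2W_j)=\frac13\sum_j\tau(W_j^2)$. Therefore
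$$\sum_j\tau\big((I/3+L_j)(G_j-\tfrac14I)^2\big)\equiv\frac V3-\frac13\sum_j\tau(W_j^2)-\frac V2+\frac1{16}.$$
For the commutator term,
$$\sum_j\tau\big((I/3+L_j)\,i[Y_j,Z]\big)=\sum_j\tau\big(i[L_j,Y_j]Z\big)\equiv-2\tau(Z^2).$$
So the nonnegative quantity in Lemma 9 is
$$\equiv\ \frac1{16}-\frac V6-\frac13\sum_j\tau(W_j^2)-\tau(Z^2). \tag{6}$$

To bound the quartic terms, let $B=\sum_j\omega^jL_j$. Then $L_j=\frac13(\omega^{-j}B+\omega^jB^*)$, and
$$S=\tfrac13(BB^*+B^*B),\qquad W_j=\tfrac13\big(\omega^{-2j}B^2+\omega^{2j}B^{*2}\big),\qquad Z=\tfrac{\sqrt3}9[B,B^*].$$
With $a=\|B^*B\|_2^2$ and $b=\|B^2\|_2^2$, we find
$$\tau(S^2)=\tfrac29(a+b),\qquad\sum_j\tau(W_j^2)=\tfrac23b,\qquad\tau(Z^2)=\tfrac2{27}(a-b).$$
Consequently
$$\frac13\sum_j\tau(W_j^2)+\tau(Z^2)=\frac2{27}(a+2b)\ge\frac{\tau(S^2)}3\ge\frac{V^2}3\ge\frac V6-\frac1{48}.$$
The expression in (6) is thus at most $\frac13(\frac14-V)$. Since $\frac14=\frac23\beta_3$, the lemma follows. △

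### 5.2 Projection games

A *projection game* consists of a rational probability distribution on finitely many question pairs $(q,r)$, finite nonempty label sets $\Sigma_q$ and $\Gamma_r$, and maps $\pi_{qr}:\Sigma_q\to\Gamma_r$. A *strategy* consists of positive semidefinite matrices with $\sum_aP^q_a\preceq I$ and $\sum_cQ^r_c\preceq I$. Its success probability is
$$\mathbb E\sum_a\tau\big(P^q_aQ^r_{\pi_{qr}(a)}\big).$$

We use the following known result.

**Theorem 10** *For every $\eta>0$ there are an integer $t$ and an algorithm that converts a Turing machine into a projection game with all $|\Sigma_q|\le t$, as follows. If the machine halts, strategies made of measurements succeed with probability arbitrarily close to 1. Otherwise, every strategy succeeds with probability at most $\eta$.*

This is the label cover form of MIP\*=RE [17]; see [21, 7]. It results from applying the parallel repetition theorem for entangled projection games [9] to the constraint–variable games for 3SAT of [6].

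We need the game to be smooth, and we include the standard argument [19, 7].

**Lemma 11** *The two conclusions of Theorem 10 also hold for games with the following properties, where $t$ and $L$ depend only on $\eta$. All $|\Sigma_q|$ are at most $L$, each $\pi_{qr}$ is at most $t$-to-one, and*
$$\Pr_{r|q}\big[\pi_{qr}(a)=\pi_{qr}(a')\big]\le\frac\eta{4t^2}\qquad\text{for all }q\text{ and all }a\ne a'. \tag{7}$$

**Proof:** Let $T=\lceil4t^2/\eta\rceil$ and $L=t^T$. The first question is a tuple of $T$ independent first questions of the original game. The second is obtained by choosing a uniform position $i$ and replacing $q_i$ by a question $r$ drawn given $q_i$; it also records $i$. Labels are tuples. The new projection applies $\pi_{q_ir}$ in position $i$ and the identity elsewhere. Two distinct tuples can collide for at most one value of $i$, which gives (7).

Tensor products of measurements preserve the success probability. Conversely, take a strategy for the new game, fix $i$ and the questions in the other positions, and sum over the answers in those positions. This gives a strategy for the original game, and it can only add nonnegative terms to the conditional success probability. △

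We use these games from now on. An *array* is a family $A=(A^q_a)$ of Hermitian matrices, with inner product $\langle A,A'\rangle=\mathbb E_q\sum_a\tau(A^q_aA'^q_a)$. Define
$$A^{qr}_c=\sum_{a:\pi_{qr}(a)=c}A^q_a,\qquad A^r_c=\mathbb E_{q|r}A^{qr}_c.$$
For families indexed by $(q,r,c)$, put $|\!|\!|H|\!|\!|^2=\mathbb E\sum_c\|H^{qr}_c\|_2^2$. The inconsistency of an array is
$$\Delta(A)=|\!|\!|A^{qr}-A^r|\!|\!|^2.$$
We have $\Delta(A)=\langle A,DA\rangle$, where $(DA)^q_a=\mathbb E_{r|q}\big[A^{qr}_{\pi_{qr}(a)}-A^r_{\pi_{qr}(a)}\big]$.

**Lemma 12** *Suppose that the machine does not halt. Let $A$ be an array with $\sum_a(A^q_a)^2\preceq I$ for all $q$, and with $\Delta(A)\le\eta/(16t)$. Then*
$$\mathbb E_q\sum_a\tau\big((A^q_a)^4\big)\le2\eta.$$

**Proof:** Let $N^q_a=(A^q_a)^2$. The difference $(A^{qr}_c)^2-N^{qr}_c$ is a sum of at most $t^2$ products $A^q_aA^q_{a'}$ with $a\ne a'$. By Cauchy–Schwarz and (7),
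$$|\!|\!|(A^{qr})^2-N^{qr}|\!|\!|^2\le\frac\eta4\,\mathbb E_q\sum_{a,a'}\tau(N^q_aN^q_{a'})\le\frac\eta4.$$
Since $(A^{qr}_c)^2\preceq tN^{qr}_c$, both $A^{qr}_c$ and $A^r_c$ have operator norm at most $\sqrt t$. Hence
$$|\!|\!|(A^{qr})^2-(A^r)^2|\!|\!|^2\le4t\,\Delta(A)\le\frac\eta4.$$
Thus $N^{qr}$ is within $\sqrt\eta$ of a family that depends only on $r$. The nearest such family is the conditional mean $N^r$, so $|\!|\!|N^{qr}-N^r|\!|\!|^2\le\eta$.

The matrices $N^q_a$ and $N^r_c$ form a strategy. Its success probability is $|\!|\!|N^r|\!|\!|^2$, which is therefore at most $\eta$. It follows that
$$\mathbb E_q\sum_a\tau\big((N^q_a)^2\big)\le|\!|\!|N^{qr}|\!|\!|^2=|\!|\!|N^r|\!|\!|^2+|\!|\!|N^{qr}-N^r|\!|\!|^2\le2\eta.$$
△

### 5.3 The reduction

Let $\Omega$ be the set of pairs $(q,x)$ with $x\in\mathbb Z_k^{\Sigma_q}$. We give $q$ its distribution in the game, and $x$ the uniform distribution. For functions from $\Omega$ to Hermitian matrices, put $\langle F,F'\rangle=\mathbb E\,\tau(FF')$ and $\|F\|_\Omega^2=\langle F,F\rangle$.

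For each $h\in\mathbb Z_k$, define an array $F[h]$ by
$$F[h]^q_a=\mathbb E_x\big[(k\mathbf 1_{x_a=h}-1)F(q,x)\big]=\mathbb E[F(q,x)\mid x_a=h]-\mathbb E_xF(q,x).$$
The linear part of $F$ is $F^{\mathrm{lin}}(q,x)=\sum_aF[x_a]^q_a$. It is an orthogonal projection of $F$. With $J=I-D/t$, define
$$(CF)(q,x)=\sum_a\big(JF[x_a]\big)^q_a.$$
Then $C$ annihilates constants, and $\langle F,CF\rangle=\mathbb E_h\langle F[h],JF[h]\rangle$. Hence
$$\mathcal E(F):=\|F\|_\Omega^2-\langle F,CF\rangle=\|F-F^{\mathrm{lin}}\|_\Omega^2+\frac1t\,\mathbb E_h\Delta(F[h]). \tag{8}$$

The matrix of $C$ has entries of both signs, so we dominate it by a random walk. Let $K(q,q')$ be the transition probability of the walk $q\to r\to q'$, and put
$$(RF)(q,x)=\frac12\sum_{q'}\big(\mathbf 1_{q=q'}+K(q,q')\big)\,\mathbb E_{x'}F(q',x').$$
The matrix $R$ is stochastic. It satisfies $\langle F,RF\rangle\ge0$, because $K$ is a conditional expectation followed by its adjoint.

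The entry of $J$ in position $((q,a),(q',a'))$ has absolute value at most $\mathbf 1_{q=q'}+K(q,q')$. Summing over $a$ and $a'$ shows that each entry of $C$ is, in absolute value, at most $2kL^2$ times the corresponding entry of $R$.

Fix an integer $\Lambda\ge\max(16t^2,L^8)/\eta$, and put
$$M=\delta_0\big((\Lambda-1)I-\Lambda C+2kL^2\Lambda R\big),\qquad\delta_0=\big(\Lambda-1+2kL^2\Lambda\big)^{-1}.$$
This is a rational stochastic matrix, and
$$-\langle F,MF\rangle=\delta_0\Big(\|F\|_\Omega^2-\Lambda\,\mathcal E(F)-2kL^2\Lambda\langle F,RF\rangle\Big). \tag{9}$$

The graph has vertex set $\Omega\times\{1,\dots,m\}$, for an integer $m\ge2$ chosen later. To draw an edge, pick $s\in\Omega$, move to $s'$ according to $M$, pick distinct $i,i'$ uniformly, and join $(s,i)$ to $(s',i')$. The weight of an edge is its probability. There are no loops.

Given an assignment to this graph, let
$$F_j(s)=\frac1m\sum_iP^{(s,i)}_j-\frac Ik.$$
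Choosing $i$ and $i'$ independently would change the distribution by $1/m$ in total variation. Therefore the value of the assignment is within $1/m$ of
$$1-\frac1k-\sum_j\langle F_j,MF_j\rangle. \tag{10}$$
It equals (10) if the measurements do not depend on $i$.

### 5.4 The analysis

**Lemma 13** *Suppose that the machine does not halt, and that an assignment has $\mathcal E(F_j)\le1/\Lambda$ for all $j$. Then for $p\in\{3,5\}$ and all $j_1,\dots,j_p$,*
$$\big|\mathbb E\,\tau(F_{j_1}\cdots F_{j_p})\big|\le21k\sqrt\eta.$$

**Proof:** Put $X_{j,a}=F_j[x_a]^q_a$. Given $q$, these matrices have mean zero, and those with different $a$ are independent. Each is a difference of two matrices between $0$ and $I$, so $\|X_{j,a}\|\le1$. Orthogonality gives
$$\sum_a\mathbb E_xX_{j,a}^2\preceq\mathbb E_xF_j^2\preceq I. \tag{11}$$
By (8) and (11), each array $F_j[h]/\sqrt k$ satisfies the hypotheses of Lemma 12. Hence
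$$\mathbb E\sum_a\tau(X_{j,a}^4)\le2k^2\eta. \tag{12}$$

Pointwise, $\|F_j\|\le1$ and $\|F_j^{\mathrm{lin}}\|\le L$. By (8), replacing the factors one at a time by their linear parts changes the expectation by at most $5L^4/\sqrt\Lambda\le5\sqrt\eta$.

Now substitute $F_j^{\mathrm{lin}}=\sum_aX_{j,a}$ and expand. A term vanishes if some index occurs exactly once. For $p=3$, this leaves one pattern, in which all indices equal $a$. For $p=5$, it leaves that pattern and ten others, in which an index $a$ occurs three times and an index $b\ne a$ occurs twice.

In every pattern, two factors with index $a$ are cyclically adjacent. Let $Y'$ be their product, and let $Y$ be the next factor with index $a$. If all indices are equal, the trace has modulus at most $\|Y'\|_2\|Y\|_2$. The same bound holds for the other patterns after summing over $b$ and averaging over $x_b$. Indeed, if $Y$ separates the two factors with index $b$, then Cauchy–Schwarz and (11) give
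$$\Big|\sum_{b\ne a}\mathbb E_{x_b}\tau(X_{j,b}YX_{l,b}Y')\Big|\le\Big(\sum_{b\ne a}\mathbb E_{x_b}\|X_{j,b}Y\|_2^2\Big)^{1/2}\Big(\sum_{b\ne a}\mathbb E_{x_b}\|X_{l,b}Y'\|_2^2\Big)^{1/2}\le\|Y\|_2\|Y'\|_2.$$
If those two factors are adjacent, apply the same estimate to $\tau\big((YX_{j,b})(X_{l,b}Y')\big)$.

By (11), $\mathbb E\sum_a\|Y\|_2^2\le1$. For Hermitian matrices, $\|XX'\|_2^2\le\frac12\tau(X^4+X'^4)$, so (12) gives $\mathbb E\sum_a\|Y'\|_2^2\le2k^2\eta$. Each pattern thus contributes at most $k\sqrt{2\eta}$. The total is at most $11k\sqrt{2\eta}+5\sqrt\eta\le21k\sqrt\eta$. △

**Proof of Theorem 6:** Let $\kappa$ be the sum of the moduli of the coefficients of $f_k$. Choose $\eta\in(0,1)$ with $21k\kappa\sqrt\eta\le\epsilon/3$. This fixes $t$, $L$, $\Lambda$, and $\delta_0$, independently of the machine. Take $m\ge3/(\epsilon\delta_0)$ and $\delta=(1-\frac1k)\delta_0$. Note that $RAND=1-\frac1k$.

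Suppose that the machine halts. Let $(P,Q)$ be a strategy of measurements with success probability $1-\theta$. At every copy of $(q,x)$, assign to label $j$ the projection $\sum_{a:x_a=j}P^q_a$. Then
$$F_j(q,x)=\sum_a\Big(\mathbf 1_{x_a=j}-\frac1k\Big)P^q_a.$$
Thus $F_j=F_j^{\mathrm{lin}}$, $RF_j=0$, and $\sum_j\|F_j\|_\Omega^2=1-\frac1k$. By (8),
$$\sum_j\mathcal E(F_j)\le\Delta(P)\le|\!|\!|P^{qr}-Q^r|\!|\!|^2=2\theta.$$
Letting $\theta\to0$ in (9) and (10) gives $ADV\ge\delta$.

Suppose that the machine does not halt, and take any assignment. By (9) and (10), its value exceeds $RAND$ by at most
$$\delta_0\sum_j\big(\|F_j\|_\Omega^2-\Lambda\,\mathcal E(F_j)\big)+\frac{\epsilon\delta_0}3.$$
We have $\sum_j\|F_j\|_\Omega^2\le1$, so the sum is negative if some $\mathcal E(F_j)$ exceeds $1/\Lambda$. Otherwise, apply Lemma 8 at each point of $\Omega$, take the expectation, and use Lemma 13. This gives
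$$\sum_j\|F_j\|_\Omega^2\le\Big(1-\frac1k\Big)\beta_k+\frac\epsilon3.$$
In both cases the excess is at most $\beta_k\delta+\frac23\epsilon\delta_0\le(\beta_k+\epsilon)\delta$. △

## 6 Complexity issues

The advantage can be very small compared with the total weight, so the relaxation must be solved to high accuracy. Let $\ell$ be the bit length of the instance.

A solution of (3) is determined by the Gram matrix of $z_0$ and the vectors $z^u_j-\frac13z_0$ for $j=0,1$. The feasible matrices form a bounded set. Independent uniform labels give a feasible matrix of value $RAND$ whose eigenvalues are at least $\frac19$. We can therefore move a constant distance from it in any direction allowed by the linear constraints. It follows that $SDP-RAND$ is either zero or at least $2^{-\mathrm{poly}(\ell)}$.

The ellipsoid method [12] then finds, in time polynomial in $\ell$ and $\log(1/\epsilon)$, a feasible rational matrix whose value exceeds $RAND$ by at least $(1-\epsilon)(SDP-RAND)$. By Theorem 1, $\frac38$ of this excess is a $(\frac38-\epsilon)$-approximation of $ADV$. The relaxation (4) is handled in the same way, starting from the identity matrix.

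As in Tsirelson's theorem, the measurements have dimension $2^{O(n)}$. They are specified by the vectors to which $\gamma$ is applied, and they need not be written out. The reduction of Theorem 6 is only claimed to be computable, which is all that undecidability requires.

## 7 Extensions

Theorem 1 also applies to two-player games with three answers, if the questions of the two players are viewed as distinct variables. An assignment gives a strategy on a maximally entangled state. In the other direction, any entangled or commuting-operator strategy with state $\psi$ gives the solution $z^u_j=P^u_j\psi$ of (3). The entangled advantage of such a game over uniformly random answers therefore has a $(\frac38-\epsilon)$-approximation. Our hard instances are not bipartite, so we have not shown that $\frac38$ is optimal for these games.

Two gaps remain for cut problems. For odd $k\ge5$, we do not know where in $[\alpha_k,\beta_k]$ the threshold lies. The reduction depends on $\beta_k$ only through Lemma 8, so any improvement of that lemma would carry over directly. We also do not know whether the guarantee $\frac78$ of Theorem 5 is optimal. The advantage $\delta$ in Theorem 6 is a small constant, so our reduction says little about instances whose optimum is close to the total weight.
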